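# Stochastic Separated Continuous Conic Programming: Universality and Noncomputable Optimal Solutions

Claude

*Autonomous unpublished manuscript*

We determine which decision rules can be optimal in the second stage of *stochastic separated continuous conic programming* (SSCCP). We consider bounded, strongly feasible programs with constant matrices, whose cones are products of half-lines and three-dimensional second-order cones and whose costs depend affinely on the scenario. A set-valued map between cubes is the optimal policy of such a program if and only if it has nonempty convex values and a closed graph. The data can be taken rational if and only if the graph is also effectively closed. Although a discretization with $m$ intervals approximates the optimal value within $O(1/m)$, the expected error of its decisions can tend to zero arbitrarily slowly. We also construct a program with rational data that has optimal solutions but no computable one, and another whose unique optimal control encodes the halting problem.

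## 1. Introduction

The solution of a stochastic program is a policy, which says what to do in each scenario [3]. For a finite second-order cone or semidefinite program with data affine in the scenario, the optimal policy is semialgebraic. It has finitely many smooth pieces, and it can be computed exactly from rational data. This paper asks what remains of these properties in continuous time.

The SSCCP model of Wang [1] has two stages. Once the first stage is over and the scenario $\xi$ is known, what remains is a *separated continuous conic program* in the sense of Wang, Zhang, and Yao [2]. With the remaining horizon scaled to $[0,1]$, it reads

$$
\begin{aligned}
(\mathrm{SCCP}(\xi))\quad \max\quad & \int_0^1 \big[(\gamma(\xi)+(1-t)c(\xi))'u(t)+d(\xi)'x(t)\big]\,dt\\
\text{s.t.}\quad & \alpha+ta-GU(t)-Fx(t)\in\mathcal K_1,\\
& b-Hu(t)\in\mathcal K_2,\\
& u(t)\in\mathcal K_3,\quad x(t)\in\mathcal K_4,\quad t\in[0,1],
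\end{aligned}\tag{1}
$$

where $U(t)=\int_0^t u(s)\,ds$. The control $u$ and the state $x$ are bounded and measurable, the $\mathcal K_i$ are closed convex cones, and $'$ denotes transposition. We take $\xi\in[0,1]^k$ and let $\gamma,c,d$ be affine in $\xi$. The case $k=0$ is a deterministic program.

The *decision* of a solution is $z=(U_1(1),\dots,U_n(1))$, the total amount of the first $n$ activities. The *optimal policy* $Z$ assigns to $\xi$ the set $Z(\xi)$ of decisions of optimal solutions.

Under strong feasibility and finiteness conditions, [1, 2] prove strong duality and show that a discretization with $m$ intervals has error $O(1/m)$ in the optimal *value*. The paper [1] ends by asking whether the optimal *solutions* are approximated as well. Behind this lies the question of what the optimal solutions can be.

We characterize the optimal policies of the *standard* programs defined in Section 3. These are bounded, satisfy the conditions just mentioned, and use only half-lines and three-dimensional second-order cones. We prove the following.

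1. A map $Z$ from $[0,1]^k$ to subsets of $[0,1]^n$ is the optimal policy of a standard program exactly when its values are nonempty and convex and its graph is closed. For given $k,n$, all such maps are obtained from one program by varying one real cost coefficient. Rational data give exactly those maps whose graph is effectively closed (Theorem 11).
2. When the optimal decision is unique, the discretized decisions converge to it. With real data, their expected error can decay more slowly than any prescribed sequence (Corollary 13).
3. For one fixed rational standard program with optimal decisions in $[0,1]$, no algorithm maps every rational scenario to a point at distance less than $1/2$ from an optimal decision (Corollary 14).
4. There is a deterministic rational standard program in which $U$ is noncomputable for every optimal solution. There is another with a unique optimal solution, whose control cannot be computed to prescribed accuracy in $L^1$ (Theorem 16).

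Section 2 reviews earlier work and illustrates the mechanism. Section 3 proves the necessary conditions. Section 4 shows how a separated program can impose differential equations on its optimal solutions. Section 5 proves the characterization, Section 6 draws the consequences for algorithms, and Section 7 concludes.

## 2. Literature Review

Continuous linear programming goes back to Bellman [4]. For its separated form, which is (1) with nonnegative orthants, Anderson and Philpott [5] and Pullan [6] proved under boundedness assumptions that some optimal solution has finitely many pieces. Weiss [7] gave a finite exact algorithm under a nondegeneracy assumption.

For general cones, [1, 2] approximate the optimal value, as do Ahmadi and El Khadir [8] for time-varying semidefinite programs. Bellon et al. [9] classify the local behavior of solutions when there are no integral constraints.

The expressive power of finite conic programs is a central theme of [10]. Helton and Nie [11] conjectured that every convex semialgebraic set is a projection of the feasible set of a semidefinite program, and Scheiderer [12] disproved this. Fawzi [13] showed that finitely many second-order cones cannot represent even the $3\times3$ semidefinite cone. Theorem 11 shows that no such obstruction exists for the optimal decisions of (1).

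Converses of the maximum theorem were obtained by Komiya [14] and, for continuous control laws, by Baes, Diehl, and Necoara [15]. In those results, general functions or convex sets are built from the desired policy. In (1) the cones are fixed and the data are finitely many numbers. Related universality theorems concern approximation by solutions of one polynomial differential equation [16] and the representation of effectively closed convex sets through entropy and rank cones [17].

Noncomputability of minimizers of finite convex programs is known when the input is given only approximately [18]. Our inputs are exact rational numbers. Theorem 16 follows the pattern of the noncomputable solutions of Pour-El and Richards [19] and the noncomputable derivative of Myhill [20], both of which start from a general computable function. The use of sines to pass from integer to real variables, and of a dense curve to pass to one variable, is due to Richardson [21]. Lemmas 8 and 9 adapt his devices. Our contribution is to realize them, exactly and with bounded variables, in a convex separated program.

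### 2.1. A Motivating Example

The constraints of (1) involve either $u(t)$ or $U(t)$, never both. An equation such as $u_1=1+U_1$ therefore seems to be out of reach.

Introduce two controls with $s\ge p^2$, and charge the cost $s-2tp$. It is minimal exactly when $p=t$ and $s=t^2$. At such a boundary point of the cone, two further conic constraints force a new control to equal $tu_1$ (Lemma 2). The product $tU_1$ is obtained in the same way on the state side. The state constraint

$$
U_2(t)+\int_0^t r\,u_1(r)\,dr=tU_1(t)
$$

then says that $u_2=U_1$. Now $u_1=1+u_2$ is an ordinary control constraint, and it forces $u_1=e^t$. Thus optimality can undo the separation.

## 3. Standard Programs and Discretizations

### 3.1. Standard Programs

We call (1) *standard* if the following conditions hold.

- **(A1)** $\mathcal K_3,\mathcal K_4$ are nonnegative orthants, and $\mathcal K_1,\mathcal K_2$ are products of half-lines and three-dimensional second-order cones. The constraints include an upper bound on every coordinate of $u$ and $x$.
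- **(A2)** Some constant pair $(u,x)$ satisfies all the constraints for all $t\in[0,1]$, with each cone replaced by its interior.
- **(A3)** $a=Gu^\circ$ for some $u^\circ\in\mathcal K_3$ with $b-Hu^\circ\in\mathcal K_2$.

The program is *rational* if all its data, including the coefficients of $\gamma(\cdot),c(\cdot),d(\cdot)$, are rational.

The theory in [1, 2] assumes that two one-interval conic programs are strongly feasible and have finite values. Standard programs meet this assumption. For the primal one-interval program, use (A1) and (A2). The other program minimizes $a'f+b'g$ subject to

$$
G'f+H'g-(\gamma+c)\in\mathcal K_3^*,\qquad F'f-d\in\mathcal K_4^*,\qquad f\in\mathcal K_1^*,\qquad g\in\mathcal K_2^*.
$$

Large multipliers on the upper bounds make it strongly feasible, and (A3) bounds its objective below by $(\gamma+c)'u^\circ$.

*Notation and Conventions*

(i) Functions equal almost everywhere are identified, and constraints are required almost everywhere. In a standard program, a change on a null set makes them hold everywhere.

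(ii) We write
$$M(r_1,r_2,r_3)=\begin{pmatrix}r_1&r_2\\ r_2&r_3\end{pmatrix}.$$
The condition $M(r_1,r_2,r_3)\succeq0$ is the second-order cone constraint $r_1+r_3\ge|(r_1-r_3,2r_2)|$.

(iii) A set of finite objects is *computably enumerable* if an algorithm lists its elements. A subset of Euclidean space is *effectively closed* if its complement is the union of a computably enumerable family of open balls with rational centers and radii.

(iv) We use effective quantifier elimination over the reals [23]. It implies that the intersection of a computable sequence of closed semialgebraic sets with rational coefficients is effectively closed: one lists the rational balls that miss some member of the sequence.

### 3.2. The Discretizations

Divide $[0,1]$ into $m$ equal intervals. As in [1, 2], let $\mathrm{SCP}_m(\xi)$ be the finite conic program obtained from (1) by requiring $u$ to be constant on each interval and $x$ to be continuous and affine on each interval.

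**Proposition 1.** *The optimal policy $Z$ of a standard program has nonempty convex values and a closed graph. If the program is rational, the graph is effectively closed. For each $\xi$, every cluster point of optimal decisions of $\mathrm{SCP}_m(\xi)$, as $m\to\infty$, belongs to $Z(\xi)$.*

*Proof.* The feasible set is nonempty, bounded, closed, and convex in $L^2$, so it is weakly compact. Hence the set $W(\xi)$ of pairs (decision, objective value) of feasible solutions is nonempty, compact, and convex. The optimal value $v(\xi)$ is therefore attained, and $Z(\xi)$ is convex.

Put $q(t)=\alpha+ta-GU(t)$, and let the integer $L$ bound $|a-Gu|$ over all admissible control values. Define $\mathcal P_m$ as the feasible set of $\mathrm{SCP}_m$, but with the first constraint relaxed to $\operatorname{dist}(q-Fx,\mathcal K_1)\le L/m$. The bounds on $x$ are kept. Let $W_m(\xi)$ be the corresponding set of pairs (decision, objective value), and let $v_m(\xi)$ be the largest objective value on $\mathcal P_m$.

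Given a feasible solution of (1), replace $u$ by its average on each interval. Assign the average of $x$ over each interval to the right endpoint of that interval, assign the first average also to $t=0$, and interpolate. The average of $q-Fx$ over an interval lies in $\mathcal K_1$, and $q$ varies there by at most $L/m$. So the new pair belongs to $\mathcal P_m$. The decision is unchanged, and the objective changes by $O(1/m)$.

Conversely, mixing an element of $\mathcal P_m$ with the solution in (A2), the latter with weight $O(1/m)$, gives a feasible solution of $\mathrm{SCP}_m$ and hence of (1). Thus $W_m(\xi)$ and $W(\xi)$ have Hausdorff distance at most $C/m$, for an integer $C$ independent of $m$ and $\xi$. This argument also recovers the $O(1/m)$ error bound for the value of $\mathrm{SCP}_m$. Compactness of $W(\xi)$ then gives the last assertion.

Finally, let

$$
\Gamma_m=\{(\xi,z):\ |z-\tilde z|\le C/m\ \text{ and }\ \tilde v\ge v_m(\xi)-2C/m\ \text{ for some }(\tilde z,\tilde v)\in W_m(\xi)\}.
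$$

This set is compact and semialgebraic, and it contains the graph of $Z$. If $(\xi,z)$ lies in every $\Gamma_m$, then $(z,v(\xi))$ has distance zero from $W(\xi)$, so $z\in Z(\xi)$. The graph therefore equals $\bigcap_m\Gamma_m$. For rational data, apply (iv). □

## 4. Conic Systems

### 4.1. Reduction to a Standard Program

A *conic system* has finitely many unknown measurable functions $\omega_i$ on $[0,1]$ and finitely many constraints, of the following kinds.

- **(S1)** Designated unknowns $p_j,s_j$, for $0\le j\le k$, satisfy $p_j=\xi_j$ and $s_j=\xi_j^2$, where $\xi_0:=t$.
- **(S2)** $A(\omega(t))\succeq0$, where $A$ is a rational affine map into the symmetric $2\times2$ matrices. This covers linear equations and inequalities. We require a rational upper and lower bound on every unknown.
- **(S3)** $\omega_i(t)=\int_0^t\omega_j$.

A function $f(\xi,t)$ is *generated* if it is an unknown of a conic system that has exactly one solution for every $\xi$. It is *locked* if both $f$ and $f^2$ are generated. By (S1), $t$ and the $\xi_j$ are locked.

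The reason for carrying the square is the following familiar property of rank-one matrices.

**Lemma 2.** *Let $R\ge0$. The two inequalities $R\,M(f^2,f,1)\pm M(h_2,h_1,g)\succeq0$ hold if and only if $h_1=fg$, $h_2=f^2g$, and $|g|\le R$.*

*Proof.* The vector $(1,-f)'$ lies in the kernel of the sum of the two matrices. If both are positive semidefinite, it lies in the kernel of each, and hence in that of $M(h_2,h_1,g)$. This says that $M(h_2,h_1,g)=g\,M(f^2,f,1)$. Given this identity, the inequalities are equivalent to $|g|\le R$. □

**Lemma 3.** *Let $f$ be locked, and let $g$ be an unknown of a conic system. The system can be enlarged so that each of its solutions extends uniquely and $fg$ is one of the new unknowns.*

*Proof.* Adjoin systems generating $f$ and $f^2$. Add unknowns $h_1,h_2$ with sufficiently large bounds, and impose the inequalities of Lemma 2 with $R$ a bound on $|g|$. □

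We may therefore use, in (S2) and (S3), any expressions that are affine in the unknowns and have locked coefficients. For such an expression $g$ and a locked $f$, we may also impose $|g|\le|f|$, since this is $M(f^2,g,1)\succeq0$. The auxiliary unknowns introduced in this way are uniquely determined, and we do not mention them further.

**Proposition 4.** *For every conic system there are a rational standard program, in which only $\gamma$ depends on $\xi$, and a rational polynomial $v^*(\xi)$ with the following properties.*

*(a) The optimal value is at most $v^*(\xi)$, with equality if and only if the system is solvable for $\xi$.*

*(b) In that case, the optimal solutions correspond bijectively to the solutions of the system. Each unknown, plus a fixed rational constant, is a coordinate of $u$. The constant is zero for unknowns whose lower bound is zero.*

*Proof.* Add an unknown $\omega_0$ with the constraint $M(\omega_0-1,0,1-\omega_0)\succeq0$, which says that $\omega_0=1$. For every relation $\omega_i=\int_0^t\omega_j$, add an unknown $\omega_{\hat j}=t\omega_j$. By Lemma 2, this needs only (S1) and (S2). Write $\Omega_i=\int_0^t\omega_i$. Differentiation shows that the relation is equivalent to

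$$
\Omega_i+\Omega_{\hat j}=t\,\Omega_j. \tag{2}
$$

Let the integer $R\ge3$ bound all unknowns in absolute value.

The program has controls $\omega,\sigma_1$. Its states are $x_0,\sigma_2$, and one state $x_{ij}$ for each relation (S3). It minimizes

$$
J=\int_0^1\Big[\sum_{j=0}^k(s_j-2\xi_jp_j)+x_0+3\sigma_1+\sigma_2\Big]dt \tag{3}
$$

subject to the control constraints

$$
M(s_j,p_j,1)\succeq0\quad(0\le j\le k),\qquad A(\omega)+\sigma_1I\succeq0\quad\text{for each }A\text{ in (S2)}, \tag{4}
$$

and the state constraints

$$
\begin{gathered}
M(x_0,\Omega_0,1)\succeq0,\\
R\,M(x_0,\Omega_0,1)\pm M(x_{ij},\,\Omega_i+\Omega_{\hat j},\,\Omega_j)+\sigma_2I\succeq0 .
\end{gathered}\tag{5}
$$

We restrict $\sigma_1,\sigma_2$ to $[0,2S]$, for a large integer $S$. Unknowns with lower bound zero are restricted to $[0,R]$, and all other variables to $[-R,R]$. Translate each variable so that its lower bound is zero, and maximize $-J$ with its constant term dropped. The result has the form (1) and satisfies (A1).

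We check (A2) and (A3) in the untranslated variables. For (A2), take $s_j=x_0=2$ and $\sigma_1=\sigma_2=S$, and let all other variables equal $1/2$. For (A3), take $\omega=0$ and $\sigma_1=S$. This control satisfies (4) and keeps every $\Omega_i$ constant. Since $t$ does not occur explicitly in (5), its translate satisfies $a=Gu^\circ$.

Since $\xi_0=t$, we have

$$
J+|\xi|^2=\int_0^1\Big[\sum_{j=0}^k\big((s_j-p_j^2)+(p_j-\xi_j)^2\big)+(x_0-t^2)+3\sigma_1+\sigma_2\Big]dt. \tag{6}
$$

By (4), $|\omega_0-1|\le\sigma_1$. Together with (5), this gives

$$
x_0-t^2\ \ge\ \Omega_0^2-t^2\ \ge\ 2t(\Omega_0-t)\ \ge\ -2\int_0^1\sigma_1 .
$$

So (6) is nonnegative. It vanishes exactly when $\sigma_1=\sigma_2=0$, (S1) holds, and $x_0=t^2$.

In that case (4) gives (S2), and $\Omega_0=t$. By Lemma 2, (5) becomes (2) together with $x_{ij}=t^2\Omega_j$. Thus $\omega$ solves the system and determines all other variables. Conversely, these formulas turn any solution of the system into a feasible solution for which (6) vanishes.

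Let $v^*(\xi)$ be $|\xi|^2$ minus the dropped constant. Since the optimum is attained (Proposition 1), both assertions follow. □

### 4.2. Locked Functions

A *gauge* is a function $\rho(t)=\int_0^t\dot\rho$ such that $\dot\rho$ is locked and independent of $\xi$, and $\rho\ne0$ almost everywhere. Its *windows* are the connected components of $\{t\in[0,1]:\rho(t)\neq0\}$. For example, $\rho=t$ has the single window $(0,1]$.

Let $\varphi$ be real and $C^1$ on each window, with $\rho\dot\varphi$ bounded. For a bounded measurable complex function $E$,

$$
\rho E=\int_0^t(\dot\rho+\mathrm i\rho\dot\varphi)E
\quad\Longleftrightarrow\quad
Ee^{-\mathrm i\varphi}\text{ is constant on each window.} \tag{7}
$$

Indeed, if the left side holds and $Y$ denotes the integral, then $Ye^{-\mathrm i\varphi}/\rho$ is locally Lipschitz with derivative zero on each window. Conversely, suppose the right side holds. Then $\rho E$ is continuous, vanishes outside the windows, and has the uniformly bounded derivative $(\dot\rho+\mathrm i\rho\dot\varphi)E$ inside them. It is therefore Lipschitz on $[0,1]$, and the left side follows.

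With $\varphi=0$, (7) lets a conic system require an unknown to be constant on each window.

**Lemma 5.** *The locked functions form an algebra over $\mathbb Q$. It is closed under $f\mapsto\int_0^tf$ and contains the constant $\pi$.*

*Proof.* Rational constants, rational linear combinations of generated functions, and their primitives are generated. If $f,g$ are locked, Lemma 3 generates $fg$, $f^2g^2$, and $(f+g)^2$. If $h=\int_0^tf$, then $h^2=2\int_0^tfh$ is generated as well.

The equations $(1+t^2)h_1=1$ and $(1+t^2)h_2=h_1$ show that $1/(1+t^2)$ is locked. Hence $h=4\arctan t$ is locked. Take unknowns $r_1,r_2\in[0,10]$, constant on $(0,1]$, and impose

$$
|r_1-h|\le4(1-t),\qquad |r_2-h^2|\le32(1-t).
$$

The unique solution is $(r_1,r_2)=(\pi,\pi^2)$. □

In particular, a gauge is locked, and its positive integer powers are gauges with the same windows. We call a possibly unbounded function $f$ *$\rho$-locked* if $\rho^\nu f$ is locked for some integer $\nu\ge0$. These functions also form an algebra.

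**Lemma 6.** *Let $\varphi(t)$ be $C^1$ on each window of a gauge $\rho$, with a zero in each window. If $\varphi$ and $\dot\varphi$ are $\rho$-locked, then $\cos\varphi$ and $\sin\varphi$ are locked.*

*Proof.* Replacing $\rho$ by a power, assume that $\rho\varphi$ and $\rho\dot\varphi$ are locked. Take unknowns $E_1,E_2\in[-1,1]$ and put $E=E_1+\mathrm iE_2$. Impose the integral equation in (7) and

$$
|\rho(E_1-1)|\le|\rho\varphi|,\qquad |\rho E_2|\le|\rho\varphi|. \tag{8}
$$

The function $E=e^{\mathrm i\varphi}$ is a solution. By (7), any solution is a constant multiple of it on each window. By continuity, (8) then holds at the zero of $\varphi$, so the constant is $1$. Thus $\cos\varphi$ and $\sin\varphi$ are generated. The same argument generates $\cos2\varphi$, and hence their squares. □

## 5. Universality

In this section $Q=[0,1]^l\times[0,1]^n$, with points $(\eta,z)$. A set $\Gamma\subseteq Q$ has *convex fibers* if $\{z:(\eta,z)\in\Gamma\}$ is convex, possibly empty, for every $\eta$. We will describe $\Gamma$ by inequalities affine in $z$, and then let time run through these inequalities.

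For $w\in\mathbb R^{l+n+2}$, put

$$
\ell_w(\eta,z)=w'(1,\eta,|\eta|^2,z),\qquad
D(\Gamma)=\{w\in\mathbb Z^{l+n+2}:\ \ell_w>1\text{ on }\Gamma\}.
$$

**Lemma 7.** *If $\Gamma\subseteq Q$ is closed and has convex fibers, then*

$$
\Gamma=\{(\eta,z)\in Q:\ \ell_w(\eta,z)\ge0\text{ for all }w\in D(\Gamma)\}.
$$

*If $\Gamma$ is effectively closed, then $D(\Gamma)$ is computably enumerable.*

*Proof.* The case $\Gamma=\emptyset$ is immediate. Otherwise, let $K$ be the convex hull of $\{(\eta,|\eta|^2,z):(\eta,z)\in\Gamma\}$, which is compact. By strict convexity of $|\eta|^2$, a convex combination of such points has the form $(\eta,|\eta|^2,z)$ only if all points of positive weight have the same $\eta$. In that case $(\eta,z)\in\Gamma$.

So if $(\eta,z)\notin\Gamma$, the point $(\eta,|\eta|^2,z)$ can be strictly separated from $K$. This gives $w$ with $\ell_w>0$ on $\Gamma$ and $\ell_w(\eta,z)<0$. By compactness we may take $w$ rational, and then scale it into $D(\Gamma)$.

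For the second assertion, $w\in D(\Gamma)$ if and only if the compact set $Q\cap\{\ell_w\le1\}$ is covered by finitely many of the balls listing the complement of $\Gamma$. Whether a given finite family covers it is decidable by quantifier elimination. □

We use the theorem of Davis, Putnam, Robinson, and Matiyasevich [22]: *every computably enumerable set $D\subseteq\mathbb Z^r$ has the form*

$$
D=\{w\in\mathbb Z^r:\ P(w,v)=0\text{ for some }v\in\mathbb Z^{N-r}\}
$$

*for some $N$ and some polynomial $P$ with integer coefficients.*

**Lemma 8.** *Let $\Gamma\subseteq Q$ be effectively closed with convex fibers. There are an integer $N$ and a function $\Phi(\eta,z,y)$, affine in $z$, whose coefficients are integer polynomials in $\eta$, $y_j$, and $\sin\pi y_j$ $(1\le j\le N)$, such that for $(\eta,z)\in Q$,*

$$
(\eta,z)\in\Gamma\quad\Longleftrightarrow\quad\Phi(\eta,z,y)\ge0\ \text{ for all }y\in\mathbb R^N. \tag{9}
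$$

*Proof.* Choose $P$ for $D(\Gamma)$. For $y=(w,v)\in\mathbb R^N$, let $y^\circ=(w^\circ,v^\circ)$ be a nearest integer point, and define $\delta\ge0$ by

$$
\delta^2=P(y)^2+\sum_{j=1}^N\sin^2\pi y_j.
$$

Then $|P(y)|\le\delta$ and $|y-y^\circ|\le\delta/2$. For a large integer $\nu$, the polynomial $B=(\nu+|y|^2)^\nu\ge1$ satisfies, throughout $Q\times\mathbb R^N$,

$$
|\ell_w|\le B,\qquad|\ell_w-\ell_{w^\circ}|\le B|y-y^\circ|,\qquad|P(y)-P(y^\circ)|\le B|y-y^\circ|.
$$

Set $\Phi=\ell_w+4B^3\delta^2$.

Let $(\eta,z)\in\Gamma$. If $\delta\ge1/(2B)$, then $\Phi\ge-B+B=0$. If $\delta<1/(2B)$, then $|P(y^\circ)|\le\delta+B\delta/2<1$. Hence $P(y^\circ)=0$ and $w^\circ\in D(\Gamma)$, so $\Phi\ge\ell_w\ge\ell_{w^\circ}-1/4>0$.

Conversely, $\Phi=\ell_w$ at every integer zero of $P$. So the right side of (9) implies $\ell_w(\eta,z)\ge0$ for all $w\in D(\Gamma)$, and Lemma 7 applies. □

**Lemma 9.** *The curve $y_j(\tau)=\tau\sin(\tau^{2j})$, $1\le j\le N$, $\tau\ge0$, is dense in $\mathbb R^N$.*

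*Proof.* Fix $\bar y\in\mathbb R^N$ and a large $\tau_0=\Lambda>|\bar y|$. On any interval of length $\pi\Lambda^{1-2j}$ to the right of $\Lambda$, the phase $\tau^{2j}$ increases by at least $2\pi$, so $y_j$ takes the value $\bar y_j$. We can therefore choose successively $\tau_j$ with

$$
y_j(\tau_j)=\bar y_j,\qquad 0\le\tau_j-\tau_{j-1}\le\pi\Lambda^{1-2j}.
$$

Then $\tau_N-\tau_j=O(\Lambda^{-1-2j})$, while the derivative of $y_j$ is $O(\Lambda^{2j})$ on $[\tau_0,\tau_N]$. Hence $y(\tau_N)=\bar y+O(1/\Lambda)$. □

A *sweep* for a gauge $\rho$ is a function $\tau(t)$ that is $C^1$ on each window, takes every nonnegative value in each window, and for which $\tau$ and $\dot\tau$ are $\rho$-locked.

**Proposition 10.** *Let $\rho$ be a gauge that has a sweep. Let $\eta_1,\dots,\eta_l$ be locked functions with values in $[0,1]$, constant in $t$ on each window. Let $\Gamma\subseteq Q$ be effectively closed with convex fibers. Then there is a conic system, with unknowns including $z\in[0,1]^n$, whose solutions correspond bijectively to the functions $z$ that are constant on each window and satisfy $(\eta,z)\in\Gamma$ there.*

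*Proof.* Let $\tau$ be the sweep, take $\Phi$ from Lemma 8, and put $y_j=\tau\sin(\tau^{2j})$. The phase $\tau^{2j}$ has a zero in each window, so its sine and cosine are locked by Lemma 6. Therefore $y_j$ and

$$
\dot y_j=\dot\tau\sin(\tau^{2j})+2j\,\tau^{2j}\dot\tau\cos(\tau^{2j})
$$

are $\rho$-locked. Since $\pi$ is locked and $y_j$ vanishes where $\tau$ does, Lemma 6 also shows that $\sin\pi y_j$ is locked.

It follows that, for a large even $\nu$, the expression $\rho^\nu\Phi(\eta,z,y)$ is affine in $z$ with locked coefficients. Impose

$$
z\in[0,1]^n,\qquad \rho z=\int_0^t\dot\rho\,z,\qquad\rho^\nu\,\Phi(\eta,z,y)\ge0. \tag{10}
$$

By (7), the second constraint says that $z$ is constant on each window. By continuity, the third then holds at every point of each window. By Lemma 9, this is equivalent to $\Phi(\eta,z,\cdot)\ge0$ on all of $\mathbb R^N$. Now apply (9). □

**Theorem 11.** *Let $Z$ assign a subset of $[0,1]^n$ to every $\xi\in[0,1]^k$.*

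*(a) $Z$ is the optimal policy of a rational standard program if and only if its values are nonempty and convex and its graph is effectively closed.*

*(b) $Z$ is the optimal policy of a standard program if and only if its values are nonempty and convex and its graph is closed. Moreover, there is one rational standard program with scenario $(\lambda,\xi)\in[0,1]^{1+k}$, depending only on $k$ and $n$, from which every such $Z$ is obtained by fixing $\lambda$.*

*The programs can be chosen so that only $\gamma$ depends on the scenario, and so that each $z\in Z(\xi)$ is the decision of exactly one optimal solution. The first $n$ controls of this solution are constant and equal to $z$.*

*Proof.* Necessity in both parts is Proposition 1.

Let $\Gamma\subseteq[0,1]^k\times[0,1]^n$ be effectively closed with convex fibers. Apply Proposition 10 with

$$
\rho=t,\qquad \tau=(1-t)/t,\qquad \eta=\xi.
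$$

The solutions of the resulting system are the constant functions $z$ with $(\xi,z)\in\Gamma$. Apply Proposition 4, listing the controls $z$ first. Whenever the fiber of $\Gamma$ over $\xi$ is nonempty, it is the set of optimal decisions, and each of its points comes from exactly one optimal solution. Taking $\Gamma$ to be the graph of $Z$ proves (a).

For (b), let $w^1,w^2,\dots$ be a computable enumeration of $\mathbb Z^{k+n+2}$. Let $\Gamma^*$ consist of the points $(\lambda,\xi,z)$ of the cube such that

$$
\lambda=\sum_{j\ge1}\lambda_j3^{-j}\ \text{ with all }\lambda_j\in\{0,2\},
\qquad \ell_{w^j}(\xi,z)\ge0\ \text{ whenever }\lambda_j=2.
$$

The conditions on the first $j$ digits define a closed semialgebraic set, computably in $j$. So $\Gamma^*$ is effectively closed. Its fibers over $(\lambda,\xi)$ are convex, and the preceding construction applies to it.

Given $Z$ with closed graph $\Gamma$ and nonempty convex values, put $\lambda_j=2$ exactly when $w^j\in D(\Gamma)$. By Lemma 7, the fiber of $\Gamma^*$ over $(\lambda,\xi)$ is $Z(\xi)$. □

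**Corollary 12.** *Every nonempty compact convex set $C\subseteq[0,1]^n$ is the set of optimal decisions of a deterministic standard program. The data can be taken rational if and only if $C$ is effectively closed. For every continuous $g:[0,1]^k\to[0,1]^n$, there is a standard program that has, for each $\xi$, a unique optimal solution, with decision $g(\xi)$.*

*Proof.* Apply Theorem 11 with $k=0$, and then with $Z(\xi)=\{g(\xi)\}$. □

After scaling, the first statement covers the compact convex semialgebraic sets that have no semidefinite representation [12]. The last allows a unique optimal policy to be nowhere differentiable.

The construction also works when the scenario enters only the capacity vector $b$, as it does for a machine breakdown in [1]. For $j\ge1$, replace the term $s_j-2\xi_jp_j$ in (3) by a new control $\hat s_j\in[0,R]$, and add

$$
M(\hat s_j,\xi_j,1)\succeq0,\qquad |p_j-\xi_j|\le\sigma_1,\qquad |s_j-\hat s_j|\le\sigma_1.
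$$

The lower bound on $J$ becomes $|\xi|^2$, and it is again attained exactly at the solutions of the system.

## 6. The Limits of Approximation Algorithms

### 6.1. Optimal Decisions

We first consider the question raised at the end of [1], for decisions. Proposition 1 gives convergence when the optimal decision is unique. No rate accompanies it.

**Corollary 13.** *Let $\varepsilon_m>0$ tend to zero. There is a standard program with $k=n=1$ that has a unique optimal solution for every $\xi$, with decision $g(\xi)$, and has the following property. The smallest optimal decision $g_m(\xi)$ of $\mathrm{SCP}_m(\xi)$ converges to $g(\xi)$ for every $\xi$, but*

$$
\int_0^1|g_m(\xi)-g(\xi)|\,d\xi\ge\varepsilon_m\qquad\text{for all large }m.
$$

*Only one real cost coefficient depends on the sequence $(\varepsilon_m)$.*

*Proof.* Use the program of Theorem 11(b). For fixed $m$, the function $g_m$ is bounded and semialgebraic in $(\lambda,\xi)$. Its number of intervals of monotonicity in $\xi$ is therefore bounded independently of $\lambda$ [23]. So its total variation in $\xi$ is at most some $V_m$ independent of $\lambda$. Integration by parts gives

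$$
\Big|\int_0^1g_m(\xi)\cos(2\pi\nu\xi)\,d\xi\Big|\le V_m/\nu\qquad(\nu=1,2,\dots).
$$

For large $m$, let $j(m)$ be the largest $j\ge1$ with $2^{-j-3}\ge\varepsilon_m$. Each $j$ equals $j(m)$ for only finitely many $m$. Choose positive integers $\nu_1<\nu_2<\cdots$ with $\nu_j\ge2^{j+3}V_m$ whenever $j(m)=j$. Fix $\lambda$ so that the optimal policy is

$$
g(\xi)=\tfrac12+\sum_{j\ge1}2^{-j-1}\cos(2\pi\nu_j\xi).
$$

For $j=j(m)$, testing $g-g_m$ against $\cos(2\pi\nu_j\xi)$ gives

$$
\int_0^1|g-g_m|\,d\xi\ge2^{-j-2}-2^{-j-3}\ge\varepsilon_m.
$$

Pointwise convergence follows from Proposition 1. □

The next results apply to every algorithm. Fix disjoint computably enumerable sets $\mathcal A,\mathcal B$ of positive integers that are *computably inseparable*: no decidable set contains $\mathcal A$ and misses $\mathcal B$. Such sets exist [24]. For $e\ge1$, put

$$
I_e=\Big(\frac1{e+1},\frac1e\Big),\qquad t_e=\frac2{2e+1}\in I_e .
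$$

Let $\Gamma_0\subseteq[0,1]^2$ be defined by the conditions

$$
z=0\ \text{ if }\eta\in I_e\text{ with }e\in\mathcal A,\qquad
z=1\ \text{ if }\eta\in I_e\text{ with }e\in\mathcal B. \tag{11}
$$

This set is effectively closed, and its fibers are nonempty and convex.

**Corollary 14.** *(a) There is a rational standard program with $k=n=1$ and $Z(\xi)\subseteq[0,1]$ for which no algorithm, given a rational $\xi$, always returns a rational number at distance less than $1/2$ from $Z(\xi)$.*

*(b) There is a rational standard program with $k=1$ for which it is undecidable, given rational $\xi$ and $r$, whether the optimal value is at least $r$.*

*Proof.* For (a), apply Theorem 11(a) to $\Gamma_0$. Comparing the output at $\xi=t_e$ with $1/2$ would separate $\mathcal A$ from $\mathcal B$.

For (b), remove from $[0,1]^2$ the strips $I_e\times[0,1]$ with $e\in\mathcal A$, and apply the construction in the proof of Theorem 11(a). By Proposition 4(a), the optimal value at $t_e$ is at least $v^*(t_e)$ exactly when $e\notin\mathcal A$. The set $\mathcal A$ is undecidable. □

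The constant in (a) cannot be improved, since the output $1/2$ is always within $1/2$ of $Z(\xi)$.

### 6.2. Optimal Trajectories

Corollary 14 concerns infinitely many scenarios. We now place all of them in one deterministic program, by giving each its own window. From here on $k=0$.

**Lemma 15.** *There is a gauge $\rho$ that has a sweep and whose windows are the intervals $I_e$. The function $\kappa$ that equals $t_e$ on $I_e$ is locked.*

*Proof.* Let $\theta=\pi(1-t)/t$. Lemma 6, with the gauge $t$, shows that $\sin\theta$ and $\cos\theta$ are locked. Put $\rho=t^2\sin\theta$ and $\tau=\cot\theta$. The functions

$$
\dot\rho=2t\sin\theta-\pi\cos\theta,\qquad\rho\tau=t^2\cos\theta,\qquad\rho^2\dot\tau=\pi t^2
$$

are locked. The windows of $\rho$ are the $I_e$, and $\tau$ maps each of them onto $\mathbb R$. This proves the first assertion.

Take unknowns $\kappa_1,\kappa_2\in[0,1]$, constant on each window, and impose

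$$
|\kappa_1-t|\le|\cos\theta|,\qquad|\kappa_2-t^2|\le|\cos\theta|.
$$

Since $\cos\theta$ vanishes at $t_e$, we must have $(\kappa_1,\kappa_2)=(t_e,t_e^2)$ on $I_e$. These values satisfy the constraints, because on $I_e$

$$
|\cos\theta|=\big|\sin\pi(1/t-1/t_e)\big|\ge2|1/t-1/t_e|\ge2|t-t_e|\ge|t^2-t_e^2|.\qquad\square
$$

**Theorem 16.** *(a) There is a deterministic rational standard program for which no optimal solution has a computable cumulative control. That is, for each optimal solution, no algorithm computes $U(t)$ to a given rational accuracy at every given rational time $t$.*

*(b) There is a deterministic rational standard program with exactly one optimal solution $(u,x)$ and the following property. The halting problem can be decided from any sequence of step functions $u^j$, with rational or real algebraic breakpoints and values, such that $\|u^j-u\|_{L^1}\le1/j$. In particular, no algorithm produces such a sequence.*

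*Proof.* We use the gauge of Lemma 15 and take $\eta=\kappa$.

(a) Apply Proposition 10 to $\Gamma_0$, and then Proposition 4. The system is solvable because all fibers of $\Gamma_0$ are nonempty. In every optimal solution, the first control has a constant value $z_e$ on $I_e$. By (11), $z_e=0$ for $e\in\mathcal A$ and $z_e=1$ for $e\in\mathcal B$. Moreover,

$$
z_e=e(e+1)\big[U_1(1/e)-U_1(1/(e+1))\big].
$$

If $U$ were computable, we could compute a rational number within $1/3$ of $z_e$ and compare it with $1/2$. This would separate $\mathcal A$ from $\mathcal B$.

(b) Put $\beta_e=2^{-s}$ if Turing machine number $e$ halts after exactly $s$ steps, and $\beta_e=0$ if it never halts. Running the machine for $s$ steps determines $\beta_e$ within $2^{-s}$. Hence the subset of $[0,1]\times[0,1]^2$ defined by

$$
z=(\beta_e,\beta_e^2)\quad\text{whenever }\eta\in I_e
$$

is effectively closed, and it has convex fibers. Proposition 10 gives a system with exactly one solution. So the function $\beta$ that equals $\beta_e$ on $I_e$ is locked.

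Now take $E=E_1+\mathrm iE_2$, with $E_1,E_2\in[-1,1]$, and impose

$$
\rho\beta E=\int_0^t(\dot\rho\beta+\mathrm i\rho)E,\qquad
|\beta(E_1-1)|\le|t-\kappa|,\qquad|\beta E_2|\le|t-\kappa|. \tag{12}
$$

If $\beta_e=0$, the integral vanishes throughout $I_e$, so $\rho E=0$ there. If $\beta_e>0$, the equation gives $\beta_e\dot E=\mathrm iE$ on $I_e$, and the inequalities give $E(t_e)=1$. Thus on $I_e$,

$$
E(t)=\begin{cases}\exp\big(\mathrm i(t-t_e)/\beta_e\big),&\text{if machine }e\text{ halts},\\[2pt] 0,&\text{otherwise.}\end{cases}\tag{13}
$$

Conversely, (13) satisfies the inequalities in (12). It also satisfies the equation, since $\rho\beta E$ is continuous, vanishes outside the windows, and has the uniformly bounded derivative $(\dot\rho\beta+\mathrm i\rho)E$ inside them.

So the system has exactly one solution. By Proposition 4, the corresponding program has exactly one optimal solution, and $E_1,E_2$ are two of its controls up to known constants. By (13), $\int_{I_e}|E|$ equals the length of $I_e$ if machine $e$ halts, and is zero otherwise. Any $u^j$ with $j\ge3e(e+1)$ distinguishes the two cases. □

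The solutions of $\mathrm{SCP}_m$ can be computed exactly as algebraic numbers. So for the program in (b), and for any computable choice of these solutions, there is no computable rule for choosing $m$ that guarantees a prescribed $L^1$ accuracy of the control. For the objective value, $m=O(1/\delta)$ guarantees accuracy $\delta$.

## 7. Conclusion and Future Work

We have characterized the optimal policies of the second-stage problem (1) for standard programs. Nonempty convex values and a closed graph are the only restrictions, and rational data add only effective closedness. Strong duality and an $O(1/m)$ bound on the optimal value are therefore compatible with arbitrary continuous policies and with noncomputable optimal solutions. The finite exact methods of the linear theory cannot be extended to all standard programs.

Our programs are degenerate by design, and we make no claim about typical data. We have also not estimated their size. It would be useful to know the smallest number of second-order cones for which noncomputability occurs, and to find verifiable conditions that give a convergence rate for the solutions. Another open question is which convex functions occur as the optimal value of (1), regarded as a function of the cost.
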